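# The Exact One-Way Threshold for Secret Key Generation from Vector Gaussian Sources with a Gaussian Quantum Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-way key generation from a known memoryless Gaussian source, using a public link of positive rate and a private link. Alice and Bob observe classical vectors. Eve receives finitely many bosonic modes per symbol, which she may store and measure jointly. We prove that the key capacity exceeds the private rate if and only if no Gaussian measurement of Eve's modes simulates the channel from Alice to Bob. This condition is a linear matrix inequality, and it shows that quantum memory does not move the threshold. As an application, we find the exact noise tolerance of coherent-state homodyne key distribution with reverse reconciliation over a known thermal-loss channel. There, key can be generated even when all Gaussian auxiliary variables give none. The proof rests on a multivariate uncertainty principle of Hardy type.

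## I. Introduction

Key agreement from correlated observations goes back to Ahlswede and Csiszár [1] and Maurer [2]. Csiszár and Narayan [3] solved the one-way problem with a rate-limited public link. Watanabe and Oohama [4] evaluated that solution for vector Gaussian sources, and Xu and Cao [5] added a private link. In both papers Gaussian auxiliary variables are optimal. It follows that the source contributes key unless Bob's observation is a degraded version of Eve's.

Gaussian key generation is also the basis of continuous-variable quantum key distribution [6]. There Eve holds light, and she need not measure it before the public discussion. The noise levels at which a Gaussian measurement of each symbol stops the standard protocols have long been known [6]–[8]. Against an eavesdropper with memory, the usual rates come from the Devetak–Winter bound [9] with Gaussian variables [10]. They can be improved by added noise [11] or by postselection [12]. To our knowledge, the exact one-way threshold for such data was not known.

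The closest exact results allow the legitimate parties non-Gaussian quantum operations. Mele, Lami and Giovannetti [13] found the two-way threshold of single-mode Gaussian channels by entanglement distillation. Mele et al. [14] showed that a single-mode Gaussian channel has positive quantum capacity exactly when it is not antidegradable, which requires non-Gaussian inputs. In our problem the data are already classical and Gaussian, and only their processing can be chosen.

We determine the threshold for every such source, in any finite dimension, whenever the public rate is positive. In the aligned model of [5], the classical zero-gain condition $K_Y\succeq K_Z$ becomes
$$K_Y\succeq K_Z+i\Omega,$$
where $\Omega$ is the commutator matrix of Eve's observables. The equivalence between zero gain and simulation is special to this setting. It fails for classical finite sources [15], and related obstructions occur in two-way qubit protocols [16].

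The difficulty lies in achievability, because Gaussian auxiliary variables no longer suffice. Our scheme hides a few marked symbols among many decoys. Bob can tell them apart because his likelihood function decays fast enough. We show that if any outcome of any measurement by Eve had an equally fast decay, then a Gaussian measurement would simulate Bob. For a scalar source this is essentially Hardy's uncertainty principle [17]. The vector case must account for incompatible observables, and we handle it with complex orthogonal rotations.

Section II gives the model and the results. Section III proves the main theorem from an extremal property of Gaussian measurements, which is established in Section IV. Section V concludes, and the appendices prove the applications.

## II. Problem Statement and Main Result

Logarithms are natural, and $H(\cdot)$ denotes Shannon or von Neumann entropy. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. An *effect* is an operator $\Pi$ with $0\preceq\Pi\preceq I$.

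### A. Vector Gaussian Sources

Alice, Bob and Eve receive $n$ independent copies of a known source $(X,Y,E)$. Alice observes $X\sim\mathcal N(0,K)$ in $\mathbb R^p$, with $K\succ0$. Bob observes
$$Y=H_YX+N_Y,$$
where $N_Y\sim\mathcal N(0,K_Y)$ is independent of $X$ and $K_Y\succ0$.

Eve's system $E$ consists of bosonic modes with quadratures $Z=(Z_1,\dots,Z_m)^T$. They satisfy $[Z_j,Z_k]=2i\Omega_{jk}$, where $\Omega$ is real, antisymmetric and invertible. Given $X=x$, her state $\rho_x$ is Gaussian with mean $H_Zx$ and covariance $K_Z$. Necessarily $K_Z+i\Omega\succeq0$, which implies $K_Z\succ0$. The real matrices $H_Y,H_Z$ are arbitrary, and $N_Y$ may be correlated with $E$.

A code of length $n$ has two parts:

- a randomized encoder that maps $X^n$ to a key $L_1\in[1:e^{nR_K}]$, a public message $M_1\in[1:e^{nR_1}]$ and a private message $M_2\in[1:e^{nR_2}]$;
- a decoder that maps $(Y^n,M_1,M_2)$ to an estimate $L_2$.

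**Definition 1.** The rate $R_K$ is achievable if some sequence of codes satisfies
$$\Pr\{L_1\ne L_2\}\to0,\qquad \|\rho_{L_1M_1E^n}-\pi\otimes\rho_{M_1E^n}\|_1\to0,$$
where $\pi$ is the uniform distribution. The supremum of achievable rates is $C(R_1,R_2)$.

Sending random bits privately shows that $C(R_1,R_2)\ge R_2$. To decide when the source adds anything, define
$$J=H_Y^TK_Y^{-1}H_Y,\qquad G=(K_Z+i\Omega)^{1/2},$$
$$\mathcal Q=\{Q\in\mathbb R^{m\times m}:\ Q=Q^T\succeq0,\ GQG\preceq I\}.$$
The last constraint is equivalent to
$$Q^{1/2}(K_Z+i\Omega)Q^{1/2}\preceq I. \tag{1}$$
Taking real parts gives $Q\preceq K_Z^{-1}$, so $\mathcal Q$ is compact.

**Theorem 1.** *For the source above, let $R_1>0$ and $R_2\ge0$. Then $C(R_1,R_2)=R_2$ if and only if*
$$H_Z^TQH_Z\succeq J\quad\text{for some }Q\in\mathcal Q. \tag{2}$$
*When (2) holds, a Gaussian measurement on one copy of $E$ has the same conditional law given $X$ as $Y$. When (2) fails, no measurement does.*

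*Proof.* See Section III.

**Remark 1 (aligned sources).** Let $H_Y=H_Z=I$. Then (2) says $K_Y^{-1}\in\mathcal Q$, which by (1) is $K_Y\succeq K_Z+i\Omega$.

For example, send a coherent state with mean $X$ through a beam splitter of transmissivity $T$. Bob heterodynes and Eve keeps the reflected mode. After rescaling, $K_Y=(2/T)I$, and $K_Z+i\Omega$ has eigenvalues $0$ and $2/(1-T)$. The source therefore contributes key exactly when $T>1/2$.

**Remark 2 (scalar sources).** Let $p=1$. For every real $\lambda\ne0$, the matrix $\lambda\lambda^T/(\lambda^TK_Z\lambda)$ belongs to $\mathcal Q$. Hence $\max_{\mathcal Q}H_Z^TQH_Z=H_Z^TK_Z^{-1}H_Z$, and for $R_1>0$,
$$C(R_1,R_2)>R_2\iff \operatorname{Var}(X|Y)<\min_{\lambda}\operatorname{Var}(X-\lambda^TZ). \tag{3}$$

### B. Optical Sources

Consider the protocol of [6], in units where the vacuum variance is $1$. The sender modulates coherent states with variance $v-1>0$ per quadrature. They cross a thermal-loss channel with transmissivity $0<T<1$ and input-referred excess noise $\varepsilon\ge0$. The receiver measures one quadrature and obtains
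$$X=\sqrt T\,Y+N,\qquad Y\sim\mathcal N(0,v-1),\quad N\sim\mathcal N(0,1+T\varepsilon),$$
where $Y$ is the sender's modulation in that quadrature. Eve holds the whole purified environment. In reverse reconciliation the receiver speaks, and so plays the role of Alice. Put $\varepsilon_0=(1-1/v)/2$.

**Theorem 2.** *The following hold for this source.*

1. *For $R_1>0$, we have $C(R_1,R_2)>R_2$ if and only if*
$$(1+T\varepsilon)\bigl(1+T(\varepsilon-2\varepsilon_0)\bigr)<1. \tag{4}$$
*In particular, this holds at every $T$ when $\varepsilon\le\varepsilon_0$.*
2. *For fixed $v$ and $0<\varepsilon<\varepsilon_0$, we have $\sup_{R_1}C(R_1,0)=\Theta(T)$ as $T\to0$.*
3. *Fix $v$ and $\varepsilon>0$. For all sufficiently small $T$,*
$$I(U;Y^n|V)\le I(U;E^n|V)$$
*for every $n$ and all auxiliary variables $(U,V)$ generated from $X^n$ and jointly Gaussian with it.*

*Proof.* See Appendix A.

Inequality (4) is the condition obtained in [6] for Gaussian individual attacks. Theorem 2 shows that it remains exact when Eve stores and jointly measures the environment.

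A state on $AB$ is *two-extendible* if it has an extension to $ABB'$ with $\rho_{AB'}=\rho_{AB}$. The next result is a counterpart, for key from states, of the channel theorem of [14].

**Corollary 1.** *Let Alice and Bob share copies of a known Gaussian state of finitely many modes, and let Eve hold its purification. A positive key rate is achievable by local operations and public communication from Alice to Bob if and only if the state is not two-extendible. One homodyne measurement per party and per copy then suffices.*

*Proof.* See Appendix B.

## III. Proof of Theorem 1

Put $\hat H=K_Y^{-1/2}H_Y$. After whitening, we may assume that Bob observes $\hat HX$ in standard Gaussian noise, with $\hat H^T\hat H=J$.

### A. The Achievability

The scheme has three ingredients.

- Alice marks a few symbols whose values lie in the unit ball.
- She selects decoys, with a density that grows slightly more slowly than Bob's likelihood decays.
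- She publishes the positions of both kinds without saying which are marked. The key is extracted from the marks.

We use the following coding theorem.

**Lemma 1** ([9], [18], [19]). *Let $(U,V,Y,E)$ be a memoryless source. Suppose Alice knows the finite-valued variables $U,V$, Bob knows the random vector $Y$, and $E$ has a separable Hilbert space. Every rate below $H(U|V,E)-H(U|V,Y)$ is achievable with $R_1=\log|\mathcal U|+\log|\mathcal V|$ and $R_2=0$.*

Here Alice sends $V^n$ and a Slepian–Wolf index, and then hashes $U^n$. For infinite-dimensional $E$, the required equipartition property is in [18] and the hashing lemma is in [19]. The hash function can be fixed by averaging.

**Lemma 2.** *Suppose (2) fails. Then there is a joint law of a bit $U$ and an input $X$, with bounded density and bounded support, under which $H(U|E)>H(U|Y)$.*

*Proof.* By compactness of $\mathcal Q$, there is $\eta>0$ such that
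$$\text{no }Q\in\mathcal Q\text{ satisfies }H_Z^TQH_Z\succeq J-2\eta I. \tag{5}$$
Let $\mathcal B$ be the unit ball of $\mathbb R^p$, and let $w(x)=\exp\{\frac12x^T(J-\eta I)x\}$. For $\delta>0$ and $r\ge1$, set
$$f_1(x)=\frac{\mathbf 1\{x\in\mathcal B\}}{|\mathcal B|},\qquad f_0(x)=\delta\,w(x)\mathbf 1\{|x|\le r\},\qquad \mu=1+\int f_0 .$$
Give $(U,X)$ the density $f_u(x)/\mu$. We choose $\delta$ first and $r$ second.

*1) Bob's uncertainty.* Let $\phi$ be the standard Gaussian density, and put $p_u(y)=\int f_u(x)\phi(y-\hat Hx)\,dx$. Jensen's inequality and a Gaussian integral give, respectively,
$$p_1(y)\ge e^{-\|J\|/2}\phi(y),\qquad p_0(y)\le\delta(2\pi/\eta)^{p/2}e^{|\hat H^Ty|^2/(2\eta)}\phi(y).$$
The function $\psi(t)=(1+t)\log(1+t)-t\log t$ is increasing, tends to $0$ as $t\to0$, and is at most $1+\log(1+t)$. Thus, for a constant $c$ independent of $\delta$ and $r$,
$$\mu H(U|Y)=\int p_1\,\psi(p_0/p_1)\le\int p_1(y)\,\psi\bigl(c\delta e^{|\hat H^Ty|^2/(2\eta)}\bigr)dy.$$
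Since $p_1$ has a finite second moment, dominated convergence makes the right side tend to zero with $\delta$. Fix $\delta$ so that
$$H(U|Y)\le\frac1{4\mu}\quad\text{for every }r. \tag{6}$$

*2) Eve's uncertainty.* Put $\bar\rho=\int f_1(x)\rho_x\,dx$ and $\sigma_r=\int f_0(x)\rho_x\,dx$. We claim that, for some $r$,
$$\operatorname{tr}(\bar\rho-\sigma_r)_+\le\tfrac12 . \tag{7}$$

Suppose not. Then the sets of effects $\{\Pi:\operatorname{tr}\Pi(\bar\rho-\sigma_r)\ge\frac12\}$ are nonempty, weak-* compact and decreasing in $r$. Choose $\Pi$ in their intersection, and write $\ell(x)=\operatorname{tr}\Pi\rho_x$. Letting $r\to\infty$ gives
$$\operatorname{tr}\Pi\bar\rho\ge\tfrac12,\qquad \int_{\mathbb R^p}\ell(x)w(x)\,dx\le\frac1\delta .$$
Let $D_{x'}$ be the displacement unitary with $D_{x'}\rho_xD_{x'}^\dagger=\rho_{x+x'}$. Define the effect
$$\Pi'=\frac1{|\mathcal B|}\int_{\mathcal B}D_{x'}^\dagger\Pi D_{x'}\,dx'.$$
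Then $\operatorname{tr}\Pi'\rho_0\ge\frac12$, and
$$\operatorname{tr}\Pi'\rho_x=\frac1{|\mathcal B|}\int_{\mathcal B}\ell(x+x')\,dx'\le\frac1{\delta|\mathcal B|}\sup_{x'\in\mathcal B}\frac1{w(x+x')}\le c'e^{-\frac12x^T(J-2\eta I)x}.$$
The last step absorbs the terms linear in $x$ into $\eta|x|^2/2$ and a constant. Theorem 3 of Section IV, applied with $J'=J-2\eta I$, now contradicts (5). This proves (7).

By Helstrom's formula, Eve's best probability of guessing $U$ is
$$P_g=\frac{\operatorname{tr}\sigma_r+\operatorname{tr}(\bar\rho-\sigma_r)_+}{\mu}\le1-\frac1{2\mu}.$$
Conditional entropy dominates conditional min-entropy, so $H(U|E)\ge-\log P_g\ge1/(2\mu)$. Together with (6), this gives
$$H(U|E)-H(U|Y)\ge\frac1{4\mu}.\qquad\blacksquare$$

Now let $f$ be the true Gaussian density of $X$, and choose $\kappa>0$ with $\kappa(f_0+f_1)\le f$. On observing $x$, Alice sets $(V,U)=(1,u)$ with probability $\kappa f_u(x)/f(x)$, for $u=0,1$. Otherwise she sets $(V,U)=(0,0)$.

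The event $V=1$ has probability $\kappa\mu$, and conditioning on it produces the law of Lemma 2. Hence $H(U|V,E)-H(U|V,Y)\ge\kappa/4$. Apply Lemma 1 to a suitable fraction of the symbols, and send independent random bits over the private link. This yields
$$C(R_1,R_2)\ge R_2+\frac\kappa4\min\Bigl\{1,\frac{R_1}{\log4}\Bigr\}>R_2 .$$

### B. The Converse

Suppose (2) holds, and put $B=Q^{1/2}$. By (1), $(I-BK_ZB)-iB\Omega B\succeq0$. So there is a centered Gaussian ancilla $N'$ with covariance $I-BK_ZB$ and commutator matrix $-B\Omega B$ [20].

The components of $BZ+N'$ commute. Measuring them gives an outcome with law $\mathcal N(BH_Zx,I)$. By (2), $\hat H=PBH_Z$ for some real contraction $P$. Eve multiplies her outcome by $P$ and adds Gaussian noise of covariance $I-PP^T$. The result $\tilde Y$ has the same conditional law given $X$ as $Y$.

Since $(L_1,M_1,M_2)$ is generated from $X^n$, every achievable rate satisfies
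$$\begin{aligned}
nR_K&\overset{(a)}\le H(L_1|M_1,E^n)+o(n)\\
&\overset{(b)}\le H(L_1|M_1,\tilde Y^n)+o(n)\\
&=H(L_1|M_1,Y^n)+o(n)\\
&\overset{(c)}\le nR_2+o(n),
\end{aligned}$$
where

- (a) uses secrecy and the continuity of conditional entropy [21];
- (b) is data processing;
- (c) uses $H(M_2)\le nR_2$ and Fano's inequality.

This chain applies to any measurement that simulates Bob's channel. By Section III-A, no such measurement can exist when (2) fails. $\blacksquare$

## IV. The Extremality of Gaussian Measurements

### A. The Extremal Property

The measurement built from $Q$ in Section III-B has likelihoods whose quadratic decay is given by $H_Z^TQH_Z$. No other measurement has an outcome that does better.

**Theorem 3.** *Let $J'$ be a real symmetric $p\times p$ matrix. Suppose an effect $\Pi$ satisfies $\operatorname{tr}\Pi\rho_0>0$ and, for some constant $c$,*
$$\operatorname{tr}\Pi\rho_x\le c\,e^{-\frac12x^TJ'x}\quad\text{for all }x\in\mathbb R^p.$$
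*Then $H_Z^TQH_Z\succeq J'$ for some $Q\in\mathcal Q$.*

### B. Some Lemmas

Define the real-linear map $\Lambda z=2\operatorname{Re}(Gz)$ from $\mathbb C^m$ to $\mathbb R^m$. It is onto. Indeed, a real vector $\lambda$ orthogonal to its range has $\lambda^TG=0$, hence $\lambda^TK_Z\lambda=0$.

**Lemma 3.** *For every effect $\Pi$ there is an entire function $g$ on $\mathbb C^m$ such that $g(0)=\operatorname{tr}\Pi\rho_0$, $|g(z)|^2\le e^{|z|^2}$ for all $z$, and*
$$|g(z)|^2\le e^{|z|^2}\operatorname{tr}\Pi\rho_x\quad\text{whenever }\Lambda z=H_Zx.$$

*Proof.* Take $m$ auxiliary modes with annihilation operators $a_k$, and set $Z_j'=\sum_k(G_{jk}a_k+\overline{G_{jk}}a_k^\dagger)$. In the vacuum, $\langle Z'_jZ'_l\rangle=(K_Z+i\Omega)_{jl}$, so $Z'$ has the same commutators as $Z$. By the Stone–von Neumann theorem, $E$ may be identified with a tensor factor of the auxiliary system.

In the coherent state $|z\rangle$, the vector $Z'$ is Gaussian with mean $\Lambda z$ and covariance $K_Z$. Thus $|z\rangle$ reduces to $\rho_x$ whenever $\Lambda z=H_Zx$. The function
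$$g(z)=e^{|z|^2/2}\langle0|\Pi\otimes I|z\rangle$$
is entire. Cauchy–Schwarz gives $|g(z)|^2\le e^{|z|^2}\langle z|\Pi\otimes I|z\rangle$, which proves both bounds. $\blacksquare$

The next lemma is the Phragmén–Lindelöf argument behind Hardy's theorem [17].

**Lemma 4.** *Let $h$ be entire, $\alpha$ real, $c\ge1$, and $\beta$ a continuous real function on $[0,\pi/2]$. Suppose that, for all real $t$ and all $\theta\in[0,\pi/2]$,*
$$|h(t)|\le c\exp(\alpha e^{2t}),\qquad |h(t+i\theta)|\le\exp(\beta(\theta)e^{2t}).$$
*If $\alpha+\beta(\pi/2)<0$, then $h\equiv0$.*

*Proof.* For $\theta_0\in(\pi/4,\pi/2)$, choose $b\in\mathbb C$ such that
$$\operatorname{Re}(be^{2i\theta})=\frac{\alpha\sin2(\theta_0-\theta)+\beta(\theta_0)\sin2\theta}{\sin2\theta_0}. \tag{8}$$
The function $h(\zeta)\exp(-be^{2\zeta})$ is bounded by $c$ on both edges of the strip $0\le\operatorname{Im}\zeta\le\theta_0$. Inside the strip its modulus is at most $\exp(O(e^{2\operatorname{Re}\zeta}))$. Since $2<\pi/\theta_0$, the Phragmén–Lindelöf theorem bounds it by $c$ throughout. That is,
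$$|h(t+i\theta)|\le c\exp\{e^{2t}\operatorname{Re}(be^{2i\theta})\}.$$
Fix $t$ and $0<\theta<\pi/4$, and let $\theta_0\uparrow\pi/2$. The numerator in (8) tends to $(\alpha+\beta(\pi/2))\sin2\theta<0$, while the denominator decreases to zero. Hence $h$ vanishes on an open set. $\blacksquare$

The last lemma is an instance of the minimal-vector method of Kempf and Ness [22].

**Lemma 5.** *For every $A\in\mathbb C^{m\times k}$,*
$$\inf_S\|Ae^{iS}\|_F^2=\|AA^T\|_1,$$
*where $S$ ranges over real antisymmetric $k\times k$ matrices.*

*Proof.* Each $e^{iS}$ is complex orthogonal. Conversely, if $O^TO=I$, then $OO^\dagger$ is positive definite and complex orthogonal. Its logarithm is Hermitian and antisymmetric, so $OO^\dagger=e^{2iS}$ for some such $S$. It follows that $\|AO\|_F=\|Ae^{iS}\|_F$. The infimum may therefore be taken over the complex orthogonal orbit of $A$.

Let $B$ have the least Frobenius norm in the closure of this orbit. Then $BB^T=AA^T$. Differentiating $\|Be^{itS}\|_F^2$ at $t=0$ gives $\operatorname{tr}(B^\dagger BS)=0$ for all $S$. Thus $B^\dagger B$ is real and symmetric.

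After a real orthogonal rotation, the columns $b_j$ of $B$ are mutually orthogonal. The nonzero singular values of $BB^T=\sum_jb_jb_j^T$ are then the nonzero $|b_j|^2$. Hence $\|AA^T\|_1=\|B\|_F^2$. $\blacksquare$

### C. Proof of Theorem 3

We may assume $c\ge1$. Define a real vector space and a quadratic form on it by
$$\mathcal D=\{(z,x)\in\mathbb C^m\times\mathbb R^p:\Lambda z=H_Zx\},\qquad q(z,x)=|z|^2-\tfrac12x^TJ'x.$$
Lemma 3 supplies an entire function $g$ with $g(0)\ne0$ and
$$|g(z)|^2\le e^{|z|^2}\ \text{ on }\mathbb C^m,\qquad |g(z)|^2\le ce^{q(z,x)}\ \text{ on }\mathcal D. \tag{9}$$

*1) An inequality for finite families.* We claim that all $(z_1,x_1),\dots,(z_k,x_k)\in\mathcal D$ satisfy
$$\sum_jq(z_j,x_j)+\Bigl\|\sum_jz_jz_j^T\Bigr\|_1\ge0. \tag{10}$$
Put $A=[z_1,\dots,z_k]$ and $\alpha=\sum_jq(z_j,x_j)$. For a real antisymmetric $S$, define the entire function
$$h(\zeta)=\prod_{j=1}^kg\bigl(e^\zeta Ae^{\zeta S}e_j\bigr)^2,$$
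where $e_j$ are the standard basis vectors.

For real $t$, the matrix $e^{tS}$ is real orthogonal. Mixing the pairs $(z_j,x_j)$ by it keeps them in $\mathcal D$ and preserves the sum of their $q$-values. So (9) gives
$$|h(t)|\le c^k\exp(\alpha e^{2t}),\qquad |h(t+i\theta)|\le\exp\bigl(e^{2t}\|Ae^{i\theta S}\|_F^2\bigr).$$
Also $h(t)\to g(0)^{2k}\ne0$ as $t\to-\infty$. Lemma 4 therefore implies $\alpha+\|Ae^{i\pi S/2}\|_F^2\ge0$. Taking the infimum over $S$ and using Lemma 5 proves (10).

*2) One quadratic bound for all of $\mathcal D$.* By duality of the trace and operator norms, (10) says
$$\max_{W\in\mathbb C^{m\times m},\ \|W\|\le1}\ \sum_j\bigl[q(z_j,x_j)+\operatorname{Re}z_j^TWz_j\bigr]\ge0.$$
The sum is affine in $W$ and linear in the second-moment matrix of the family, viewed on the real space $\mathcal D$. Every positive semidefinite matrix of trace one on $\mathcal D$ arises from such a family. The minimax theorem thus gives a single contraction $W$ with
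$$|z|^2+\operatorname{Re}z^TWz\ge\tfrac12x^TJ'x\quad\text{for all }(z,x)\in\mathcal D. \tag{11}$$

*3) Construction of $Q$.* The left side of (11) is a nonnegative real quadratic form on $\mathbb C^m$. Since $\Lambda$ is onto,
$$\tfrac12d^TQd=\min_{z:\Lambda z=d}\bigl(|z|^2+\operatorname{Re}z^TWz\bigr)$$
defines a real matrix $Q\succeq0$. By (11), $H_Z^TQH_Z\succeq J'$.

For every $z$, the definition gives $|z|^2+\operatorname{Re}z^TWz\ge\frac12(\Lambda z)^TQ\Lambda z$. Add the same inequality for $iz$. The terms in $W$ cancel, leaving
$$|z|^2\ge(\operatorname{Re}Gz)^TQ\operatorname{Re}Gz+(\operatorname{Im}Gz)^TQ\operatorname{Im}Gz=z^\dagger GQGz.$$
Hence $Q\in\mathcal Q$. $\blacksquare$

## V. Conclusion

For a known Gaussian source with classical legitimate observations and positive public rate, the only obstruction to one-way key gain is a Gaussian measurement that simulates Bob. Unlike the classical setting of [4], [5], reaching this threshold can require non-Gaussian auxiliary variables.

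We have not determined the capacity where it exceeds $R_2$. The radius $r$ comes from a compactness argument, so our lower bounds have no explicit constants and may be very small. The case $R_1=0$, in which Alice cannot publish her selection for free, is also left open. So is a finite-length analysis with an unknown attack.

## Appendix A: Proof of Theorem 2

Here $K=1+T(v-1+\varepsilon)$ and $\operatorname{Var}(X|Y)=1+T\varepsilon$, so
$$J=\frac{T(v-1)}{K(1+T\varepsilon)}.$$
Realize the channel by a beam splitter whose other input is half of a two-mode squeezed vacuum of variance $\nu=1+T\varepsilon/(1-T)$. Eve holds the reflected mode and the other half. Let $\Gamma_E=K_Z+KH_ZH_Z^T$ be her unconditional covariance. In the order $(q_1,p_1,q_2,p_2)$,
$$KH_Z=\Bigl(\sqrt{T(1-T)}\,(v-\nu),\ 0,\ \sqrt{(1-T)(\nu^2-1)},\ 0\Bigr)^T.$$
As $T\to0$,
$$\frac JT\to v-1,\qquad \frac{H_Z}{\sqrt T}\to(v-1,0,\sqrt{2\varepsilon},0)^T,\qquad K_Z,\Gamma_E\to\operatorname{diag}(v,v,1,1). \tag{12}$$

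*1) The threshold.* Purify the sender's average state by a two-mode squeezed vacuum of variance $v$. The global state is then pure, with no position–momentum correlations. Its position and momentum covariance matrices are therefore inverse to each other.

Consequently, the position covariance of the two legitimate modes, given Eve's positions, is the inverse of
$$\begin{pmatrix}v&-\sqrt{T(v^2-1)}\\-\sqrt{T(v^2-1)}&K\end{pmatrix}.$$
Thus
$$\min_\lambda\operatorname{Var}(X-\lambda^TZ)=\frac v{vK-T(v^2-1)}=\frac1{1+T(\varepsilon-2\varepsilon_0)}.$$
Substitution in (3) gives (4). The left side of (4) equals $1+2T(\varepsilon-\varepsilon_0)+T^2\varepsilon(\varepsilon-2\varepsilon_0)$, which is below $1$ when $\varepsilon\le\varepsilon_0$.

*2) The order of the rate.* The upper bound is $C(R_1,0)\le I(X;Y)=O(T)$ [1], [2].

For the lower bound, rescale the input as $\xi=\sqrt T\,x$. The channels from $\xi$ to Bob and Eve converge as in (12). In the limit, Eve's best Fisher information in Remark 2 is $(v-1)^2/v+2\varepsilon$. This is less than Bob's value $v-1$ because $\varepsilon<\varepsilon_0$.

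Lemma 2 therefore gives a law of $(U,\xi)$, with $|\xi|\le r$, that has a positive entropy gap in the limit. Gaussian states are trace-norm continuous in their mean and covariance, and the conditional entropy of a bit is continuous [21]. Hence there is $\Delta>0$ such that this same law has $H(U|E)-H(U|Y)\ge\Delta$ for all small $T$.

Direct selection of inputs of size $T^{-1/2}$ would be too rare. We create them by rotation instead, an idea used for reconciliation in [23]. Fix $k\ge2$, and take blocks of length $N=\lceil4kr^2/T\rceil$. Alice accepts a block if $|X^N|^2\ge kr^2/T$. Since $K\ge1$ and $N\ge8$, Chebyshev's inequality shows that this has probability at least $1/2$.

On acceptance she draws independent pairs $(U_j,\xi_j)$, $j\le k$, and forms
$$\tilde x=(\xi_1/\sqrt T,\dots,\xi_k/\sqrt T,\ \tau,\ 0,\dots,0),$$
with $\tau\ge0$ chosen so that $|\tilde x|=|X^N|$. She then draws $O$ uniformly among the orthogonal matrices with $OX^N=\tilde x$. By spherical symmetry, $O$ is Haar distributed and independent of $(U^k,\tilde x)$.

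Given $O$, Bob rotates his observations and obtains channel outputs for $\tilde x$. Eve's state is unitarily equivalent to $\bigotimes_j\rho_{\tilde x_j}$, because $O\otimes I$ is symplectic and preserves $I\otimes K_Z$.

Let $E'$ be the copy with input $\tau$. Given $\tau$, it is independent of everything else, so it adds at most $H(E')$ to Eve's information about $U^k$. Conditional on acceptance,
$$H(U^k|O,E^N)-H(U^k|O,Y^N)\ge k\Delta-H(E').$$
Under the same conditioning, $\mathbb E\tau^2\le2NK$. Since $|H_Z|^2=O(T)$, the two modes of $E'$ have mean energy $O(k)$. Hence $H(E')\le2\log k+O(1)$, uniformly for small $T$. Fix $k$ so that the displayed gap is at least $1$.

Finally, let $V$ consist of the acceptance flag and a finite quantization of $O$. On rejection, set $U^k$ to a constant. Quantizing $O$ cannot decrease Eve's entropy. By martingale convergence, a fine enough quantization increases Bob's entropy by at most $1/2$. Lemma 1, applied to blocks, now gives $\sup_{R_1}C(R_1,0)\ge1/(4N)$, which is of order $T$.

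*3) Gaussian auxiliary variables.* A Gaussian state of $s$ modes, with covariance $\Gamma$ and standard commutator matrix $\Omega$, has entropy
$$s(1-\log2)+\frac14\int_{-1}^1\log\det(\Gamma+iu\Omega)\,du. \tag{13}$$
To check this, pass to Williamson form. A symplectic eigenvalue $\gamma$ contributes $\log(\gamma^2-u^2)$ to the integrand, and integration gives the usual thermal entropy.

Let $\Sigma_1=\operatorname{cov}(X^n|V)$ and $\Sigma_2=\operatorname{cov}(X^n|U,V)$, so that $\Sigma_2\preceq\Sigma_1\preceq KI$. Eve's corresponding covariances are $I\otimes K_Z+\Sigma_j\otimes H_ZH_Z^T$. Apply (13), the inequality $\log\det P_1-\log\det P_2\ge\operatorname{tr}P_1^{-1}(P_1-P_2)$, and $\Sigma_1\preceq KI$. This gives
$$I(U;E^n|V)\ge\frac F2\operatorname{tr}(\Sigma_1-\Sigma_2),\qquad F=\frac12\int_{-1}^1H_Z^T(\Gamma_E+iu\Omega)^{-1}H_Z\,du.$$
For Bob, concavity of $\log\det$ gives $I(U;Y^n|V)\le\frac J2\operatorname{tr}(\Sigma_1-\Sigma_2)$.

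By (12) and Fatou's lemma,
$$\liminf_{T\to0}\frac FT\ge\int_{-1}^1\frac{\varepsilon}{1-u^2}\,du=\infty,$$
whereas $J/T\to v-1$. Thus $F\ge J$ for all small $T$, independently of $n$. $\blacksquare$

## Appendix B: Proof of Corollary 1

Suppose the state is two-extendible. From the purification, Eve can prepare a system $B'$ with $\rho_{AB'}=\rho_{AB}$. She can then run Bob's decoder and recover any one-way key as reliably as he does.

Now suppose it is not, and let $\Gamma$ be its covariance matrix. By [24], a Gaussian state is two-extendible if and only if $\Gamma+i(\Omega_A\oplus0)\succeq0$. So the Schur complement $\Gamma_A-\Gamma_{AB}\Gamma_B^{-1}\Gamma_{BA}$ has a symplectic eigenvalue below $1$. Hence there are quadratures $q,p$ of Alice with $[q,p]=2i$, and linear combinations $q',p'$ of Bob's quadratures, such that
$$\operatorname{Var}(q-q')\operatorname{Var}(p-p')<1.$$

Choose a Gaussian purification. For every real $\lambda$, we have $[q-\lambda^TZ,\,p-p']=2i$. The uncertainty relation gives
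$$\operatorname{Var}(q-\lambda^TZ)\ge\frac1{\operatorname{Var}(p-p')}>\operatorname{Var}(q-q').$$
Taking $\lambda=0$ shows that $q'\ne0$. Let Alice measure $X=q$ and Bob measure $Y=q'$, with the means subtracted. The resulting source is of the form in Section II-A and satisfies the inequality in (3). $\blacksquare$
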